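# On the Impossibility of Hiding a Sparse Random Linear Causal Graph behind Exchangeable Confounding

Claude

*Autonomous unpublished manuscript*

Robins and Wasserman (1999) showed that a Bayesian who believes in many unmeasured confounders cannot decide from observational data whether $X$ causes $Y$. Their argument assumes that the priors for the law of the observables are comparable with and without the arrow. We ask which beliefs about confounders, if any, have this consequence. We work in linear models with $p$ measured variables and $n$ subjects. The confounders are unrestricted in number, strength and distribution. We require that the disturbances have a joint density and be independent, a priori, of the arrows among the measured variables and of their coefficients. The coefficients are drawn independently from a fixed continuous distribution.

When arrows are considered one at a time, a single prior can hide a set of them if and only if the set contains no directed cycle. As $n$ and $p$ grow, no prior can hide more than half of the possible arrows. Our main result concerns a whole random acyclic graph of fixed mean degree $\lambda$, with $n\ge p\to\infty$ and a prior on confounding that treats the variables exchangeably. Put

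$$H(\lambda)=1-\frac1\lambda\int_0^\lambda\frac{s}{e^s-1}\,ds .$$

For each $\epsilon>0$, a list of $O(p)$ pairs, computed without knowledge of that prior, misses on average at most $(H(\lambda)+\epsilon)p$ of the roughly $\lambda p/2$ arrows. The constant $H(\lambda)$ cannot be improved, even with lists of $o(p^2)$ pairs. In this setting, therefore, confounding can hide fewer than one arrow per variable.

## 1. Introduction

Robins and Wasserman study two variables in a known time order, together with many potential common causes. They prove that the Bayes factor for the arrow stays away from zero and infinity when the prior probability of no confounding is small relative to the sample size. The proof has a second ingredient. The priors that the different confounded graphs induce on the observable law must coincide (their section 4) or have bounded ratios (their section 6).

A scientist who writes down a structural model, however, has beliefs about confounders and beliefs about effects, and the prior for the observables follows from these. It does not seem to have been asked whether any belief about confounders, held independently of the effects, keeps the data silent about all the arrows of interest. Glymour, Spirtes, and Richardson (1999) disputed the choice of prior. Robins, Scheines, Spirtes, and Wasserman (2003) proved that uniformly consistent causal tests do not exist in general. Uniformity lets the confounding be tailored to the arrow in question, whereas a prior must be chosen once for all arrows.

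Methods that recover linear causal structure despite confounding restrict its form. One may assume a limited number of hidden variables (Chandrasekaran, Parrilo, and Willsky 2012; Frot, Nandy, and Maathuis 2019; Yu and Honorio 2026), or dense confounding (Ćevid, Bühlmann, and Meinshausen 2020; Bellot and van der Schaar 2021). Alternatively, one may assume non-normal errors and no confounding between a parent and its child (Wang and Drton 2023). Janzing and Schölkopf (2018) exploit the independence of causal mechanisms. Jahn and Janzing (2026) use the same independence as we do, with an arbitrary error covariance, to show that true causal statements have a positive expected compatibility score.

We aim at a short list of candidate arrows, which is less than exact recovery. In exchange, we need no condition on the rank, sparsity, eigenvalues or moments of the confounding, and we find the exact worst case over exchangeable priors. Section 3 constructs priors that hide arrows. Section 4 proves an inequality, valid for every data matrix in general position, that limits all such constructions. Section 5 combines the two to prove the main result.

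Several of our tools are old. The priors of section 3 are uniform distributions on Følner (1955) sets. Studying a regression coefficient across many adjustment sets is familiar from Sala-i-Martin (1997), and the signs of the coefficients we use are the ones counted by the interdirections of Randles (1989). Inequality (6) applies the Pauli bound for antisymmetric tensors (Coleman 1963) to the minors of the data matrix. Forster (2002) obtained a related near-orthogonality for vectors in general position by a different method.

## 2. A Causal Model with Many Measured Variables

Let $Z_j\in\mathbb R^n$ contain the values of the $j$th measured variable on the $n$ subjects, for $j=1,\dots,p$, with $p\ge2$. Given a directed acyclic graph, assume that

$$Z_j=\sum_{i\in \mathrm{pa}(j)}\theta_{ij}Z_i+\xi_j, \tag{1}$$

where $\mathrm{pa}(j)$ is the set of parents of $j$. In the model of Robins and Wasserman,

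$$\xi_j=\sum_{m=1}^k\alpha_{jm}U_m+\mu_j+\sigma_j\varepsilon_j, \tag{2}$$

with independent standard normal confounders $U_m$ and errors $\varepsilon_j$. Any prior for $k$, $\alpha$, $\mu$ and $\sigma_j>0$ induces a law for the $n\times p$ matrix $\xi$, and this law has a Lebesgue density.

We shall call *any* law of $\xi$ with a Lebesgue density a **confounding prior**. It is **exchangeable** if it is unchanged by permutations of the columns. It is **normal** if the rows are independent $N(0,\Omega)$ given a random positive definite matrix $\Omega$. Every normal prior has the form (2) with $k=p$, since $\Omega-\sigma^2I$ has a square root for small $\sigma>0$. The prior probability of no confounding may be zero.

**Assumption.** The matrix $\xi$ is independent of the graph and its coefficients. Given the graph, the coefficients are independent draws from a fixed distribution $F$ without atoms.

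Let $\mathrm{An}(i)$ be the set of ancestors of $i$, including $i$, and let $a_i$ be its size. Descendants are likewise understood to include the starting variables. Solving (1) gives

$$Z_i=\sum_{m\in\mathrm{An}(i)}g_{im}\xi_m, \tag{3}$$

where $g_{ii}=1$ and $g_{im}$ is the sum, over directed paths from $m$ to $i$, of the products of the coefficients.

Let $m^0_{ij}$ and $m^1_{ij}$ be the marginal densities of the data $Z$ when the arrow $i\to j$ is absent and present. The Bayes factor against the arrow is

$$B_{ij}=m^0_{ij}(Z)/m^1_{ij}(Z).$$

Let $\Delta_{ij}$ be the total variation distance between the two densities. Then $B_{ij}\to1$ in probability exactly when $\Delta_{ij}\to0$, and in that case we say the arrow is hidden.

In sections 3 and 4, the comparison is between the empty graph and the graph whose only arrow is $i\to j$. In section 5, the rest of the graph is unknown and is integrated out.

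## 3. Analysis Using an Ordering

Let $\prec$ be a total order on the variables. Call a matrix $\Gamma$ *$\prec$-triangular* if its diagonal entries are 1 and $\Gamma_{jm}=0$ whenever $j\prec m$. For the construction, label the variables so that $\prec$ is the usual order.

For $R\ge1$, let $L$ be $\prec$-triangular with independent entries $L_{jm}$, $m<j$, uniform on $[-R^j,R^j]$. Let $\nu_{\prec,R}$ be the law of $\xi=GL^{\mathsf T}$, where $G$ is an independent $n\times p$ matrix of standard normals. This is a normal prior with $\Omega=LL^{\mathsf T}$.

Fix a $\prec$-triangular $\Gamma$. The map $L\mapsto\Gamma L$ adds to each row a combination of earlier rows, so it preserves Lebesgue measure on the entries below the diagonal. The total variation distance between $L$ and $\Gamma L$ is therefore the probability that $\Gamma L$ leaves the box on which $L$ is uniform. Entries in row $j$ move by $O(R^{j-1})$, so this probability is $O(1/R)$. Hence, under $\nu_{\prec,R}$,

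$$\sup_n\ \mathrm{TV}(\xi\Gamma^{\mathsf T},\xi)\to0\qquad\text{as }R\to\infty. \tag{4}$$

A single arrow $i\to j$ with $i\prec j$ transforms $\xi$ by such a matrix. Integrating over its coefficient gives $\sup_n\Delta_{ij}\to0$ by dominated convergence. Every acyclic set of arrows agrees with some total order, so all its arrows can be hidden by one prior.

Now suppose that the candidate arrows include a directed cycle of length $\ell$. For each arrow $i\to j$ on the cycle, let $x_{ij}$ be the ratio of $\xi_j$ to $\xi_i$ for the first subject. These ratios have product 1. Thus $P(|x_{ij}|\le1)\ge1/\ell$ for at least one of the arrows.

Inserting that arrow changes the observed ratio to $x_{ij}+\theta$, so $\mathrm{TV}(x_{ij}+\theta,x_{ij})\le\Delta_{ij}$. Let $S_m$ be an independent sum of $m$ draws from $F$. Iterating gives $\mathrm{TV}(x_{ij}+S_m,x_{ij})\le m\Delta_{ij}$, and so

$$1/\ell\le m\Delta_{ij}+\sup_yP(|S_m-y|\le1).$$

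For any nondegenerate $F$, the last term tends to zero as $m\to\infty$ (Petrov 1995, chapter 2). Choosing $m$ to make it at most $1/(2\ell)$ proves the following result.

**THEOREM 1.** *Let $\mathcal A$ be a set of candidate arrows, each compared with the empty graph. If $\mathcal A$ has no directed cycle, then for every $\epsilon>0$ there is a normal prior with $\Delta_{ij}\le\epsilon$ for all arrows in $\mathcal A$ and all $n$. If $\mathcal A$ contains a directed cycle of length $\ell$, then $\max_{\mathcal A}\Delta_{ij}\ge c(F,\ell)>0$ for every confounding prior and every $n\ge1$.*

Thus the known time order in Robins and Wasserman's example is what allows an independent prior to make the data uninformative.

## 4. A Formal Analysis of a Single Arrow

Fix an integer $r$ with $1\le r\le\min\{n,(p+1)/2\}$ and keep only the first $r$ subjects, so that the columns lie in $\mathbb R^r$. With probability one, $Z$ is in *general position*, meaning that any $r$ of its columns are linearly independent.

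For a set $W$ of $r-1$ indices, listed in increasing order, and for $v\in\mathbb R^r$, put

$$u_W(v)=\det(v,Z_W),\qquad b_i(v;W)=\frac{u_W(v)}{u_W(Z_i)}\quad(i\notin W).$$

By Cramer's rule, $b_i(v;W)$ is the coefficient of $Z_i$ when $v$ is fitted exactly by $Z_i$ and the adjustment variables $Z_W$. Write $\mathrm{Av}_i$ for the average over all $W$ that omit $i$. We shall show that, for most $i$, the distribution of this coefficient over $W$ is nearly symmetric about zero.

Define

$$f(x)=\mathrm{sgn}(x)\min(|x|,1/|x|)^{1/2},\qquad \chi_t(x)=\mathrm{sgn}(x)\exp\{\sqrt{-1}\,t\log|x|\},$$

with $f(0)=\chi_t(0)=0$. The function $\chi_t$ is odd and multiplicative. The Cauchy distribution $w$ with scale $1/2$ has characteristic function $e^{-|y|/2}$, so

$$f(x)=\int\chi_t(x)\,w(dt). \tag{5}$$

Measure the asymmetry of a random variable $b$ by

$$\tau(b)=\sup_{s>0}|Ef(b/s)|.$$

Let $T_i(v)=\tau(b_i(v;W))$, where $W$ is uniform among the sets omitting $i$. This statistic does not depend on the units of the variables.

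Consider the array

$$\psi(i_1,\dots,i_r)=\chi_t\{\det(Z_{i_1},\dots,Z_{i_r})\}.$$

It is alternating because $\chi_t$ is odd. It therefore defines an alternating $r$-linear form on $\mathbb C^p$, whose squared norm, summed over increasing $r$-tuples, is $\binom pr$.

Inserting a vector $z$ as the first argument gives an $(r-1)$-form of norm at most $\|z\|\,\|\psi\|$. This is immediate when $z$ is a multiple of a coordinate vector, and the norms are unitarily invariant. Thus

$$\sum_W\Big|\sum_i z_i\,\chi_t\{u_W(Z_i)\}\Big|^2\le\binom pr\|z\|^2 .$$

This bounds the operator norm of the matrix with entries $\chi_t\{u_W(Z_i)\}$, which vanish when $i\in W$. Apply its adjoint to any function $\varphi(W)$ with $|\varphi|\le1$. We obtain

$$\sum_{i=1}^p\Big|\mathrm{Av}_i\,\varphi(W)\,\overline{\chi_t\{u_W(Z_i)\}}\Big|^2\le\frac{\binom pr\binom p{r-1}}{\binom{p-1}{r-1}^2}=\frac{p^2}{r(p-r+1)}\le\frac{2p}r. \tag{6}$$

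By (5), $T_i(v)\le\int|\mathrm{Av}_i\,\chi_t\{b_i(v;W)\}|\,w(dt)$. Taking $\varphi(W)=\chi_t\{u_W(v)\}$ in (6) and using Jensen's inequality gives our basic bound.

**LEMMA 1.** *For every $Z$ in general position and every $v\in\mathbb R^r$,*

$$\sum_{i=1}^pT_i(v)^2\le 2p/r .$$

When $r$ is proportional to $p$, a variable can therefore be strongly associated, in this sense, with only a bounded number of others. No confounding mechanism can change that.

An arrow shifts the regression coefficient, so we next show that a shift destroys symmetry. Suppose $P(|b|\le m)\ge\kappa>0$ and $\theta\ne0$. The function $f$ is absolutely continuous. Almost everywhere, $f'\ge-1/2$ on the line and $f'\ge1/\kappa$ on $[-\kappa^2/4,\kappa^2/4]$. With $s=4(m+|\theta|)/\kappa^2$, it follows that

$$\mathrm{sgn}(\theta)\,E\{f((b+\theta)/s)-f(b/s)\}\ge\frac{|\theta|}{s}\Big(1-\frac12\Big).$$

**LEMMA 2.** *If $P(|b|\le m)\ge\kappa>0$ and $\theta\neq0$, then*

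$$\tau(b)+\tau(b+\theta)\ge\frac{\kappa^2|\theta|}{8(m+|\theta|)} .$$

Now let $N=\min(n,p)$, $r=\lceil N/2\rceil$, $0<\delta\le1$ and $\eta=\delta/256$. Reject the empty graph in favor of $i\to j$ when $T_i(Z_j)>\eta$. Under the empty graph $Z=\xi$. By lemma 1, the fraction of ordered pairs for which we then reject is at most

$$\beta=\frac{8}{N\eta^2}=\frac{2^{19}}{N\delta^2}.$$

To study the power, fix $\xi$ and let $b$ be $b_i(\xi_j;W)$, with $W$ uniform among the sets omitting both $i$ and $j$. Sets containing $j$ give coefficient zero, so

$$T_i(\xi_j)=\frac{p-r}{p-1}\,\tau(b),\qquad \frac{p-r}{p-1}\ge\frac12.$$

Exchanging $i$ and $j$ replaces $b$ by $1/b$. Since $f(1/x)=f(x)$, we have $T_i(\xi_j)=T_j(\xi_i)$.

Suppose this common value is at most $\eta$, as it is for a fraction at least $1-\beta$ of the pairs. Let $m>0$ be a median of $|b|$, so that $1/m$ is a median of $|1/b|$. If $|\theta_{ij}\theta_{ji}|>\delta^2$, then $|\theta_{ij}|>\delta m$ or $|\theta_{ji}|>\delta/m$. In the first case, inserting $i\to j$ changes $b$ to $b+\theta_{ij}$. Lemma 2 with $\kappa=1/2$ then gives

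$$T_i(Z_j)>\frac1{64}\cdot\frac{\delta}{1+\delta}-\eta\ge\eta .$$

The second case is symmetric. So at least one of the two arrows would be detected, and we have proved the next theorem.

**THEOREM 2.** *Let $0<\delta\le1$, and let the numbers $\theta_{ij}$ satisfy $|\theta_{ij}\theta_{ji}|>\delta^2$ for all $i\ne j$. Consider the above tests of the empty graph against the single arrow $i\to j$ with coefficient $\theta_{ij}$. For every confounding prior, averaged over ordered pairs, the probability of a false rejection is at most $\beta=2^{19}/(N\delta^2)$ and the power is at least $(1-\beta)/2$.*

### 4.1 The Ordered Priors Revisited

The constant $1/2$ is exact. Draw the coefficients from $F$ and take $\delta=N^{-1/4}$ in the preceding argument. Since $F$ has no atom at zero, the average of $\Delta_{ij}$ is at least $1/2-o(1)$ as $N\to\infty$, uniformly over priors. On the other hand, $\nu_{\prec,R}$ hides the half of the arrows that agree with $\prec$. Hence

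$$\inf_{\text{priors}}\ \frac1{p(p-1)}\sum_{i\ne j}\Delta_{ij}\ \longrightarrow\ \frac12\qquad(N\to\infty).$$

Under an exchangeable prior all the $\Delta_{ij}$ are equal, so the lower bound applies to any pair chosen in advance.

The rate $N^{-1/2}$ is also exact. If $\Omega=I$, the Kullback–Leibler divergence of the model with coefficient $\theta$ from the empty model is $n\theta^2/2$. If $\Omega=\Lambda\Lambda^{\mathsf T}$, with $\Lambda$ a $p\times p$ standard normal matrix, the arrow adds $\theta$ times one row of $\Lambda$ to another. The divergence is then at most $p\theta^2/2$ for every $n$. By Pinsker's inequality, one of these two priors gives total variation distance at most $|\theta|\sqrt N/2$.

## 5. A Sparse Causal Graph

Let the variables be in the known time order $1,\dots,p$. Let each arrow $i\to j$ with $i<j$ be present independently with probability $\lambda/p$, where $\lambda>0$ is fixed. Assume $n\ge p$ and let $p\to\infty$. A *list* is a set of ordered pairs computed from $Z$.

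By a *typical arrow* we mean a uniformly chosen pair $i<j$, with the graph conditioned to contain $i\to j$. The expected number of arrows having a given property is $\lambda(p-1)/2$ times the probability that a typical arrow has it.

We need two lemmas, both proved in section 8. For a subspace $V\subset\mathbb R^r$, put $T_i(V)=\sup_{v\in V}T_i(v)$.

**LEMMA 3.** *For every $q$ and $\eta>0$ there is a constant $K_0(q,\eta)$ with the following property. If $r\le(p+1)/2$, $Z$ is in general position and $\dim V\le q$, then $T_i(V)>\eta$ for at most $K_0\,p/r$ indices $i$.*

**LEMMA 4.** *For a typical arrow $i\to j$, we have $E\{1/(1+a_i)\}\to2H(\lambda)/\lambda$. Moreover, let $D$ consist of the parents of $j$ and all descendants of $\mathrm{An}(i)$. Then $E|D|$ is bounded as $p\to\infty$.*

### 5.1 Arrows That Can Be Hidden

Draw an order $\prec$ uniformly at random, and then draw $\xi$ from $\nu_{\prec,R}$. The resulting prior is normal and exchangeable. For $i<j$, let $A_{ij}$ be the event that $m\prec j$ for every $m\in\mathrm{An}(i)$. This event does not involve the arrow $i\to j$, and its probability given the graph is $1/(1+a_i)$.

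By (3), inserting $i\to j$ has the same effect on the whole matrix $Z$ as replacing $\xi_j$ by

$$\xi_j+\theta_{ij}\sum_{m\in\mathrm{An}(i)}g_{im}\xi_m .$$

On $A_{ij}$ this transformation is $\prec$-triangular. Apply (4) conditionally on $\prec$, the other arrows and the coefficients. By dominated convergence we can choose $R=R_p$ so that, for every $n$, every list $\mathcal L$ and all $i<j$,

$$P\{A_{ij},\ (i,j)\in\mathcal L\mid i\to j\text{ present}\}\le P\{(i,j)\in\mathcal L\mid i\to j\text{ absent}\}+1/p .$$

Multiply by $\lambda/p$ and sum over pairs. The expected number of arrows that satisfy $A_{ij}$ and are listed is at most

$$\frac{\lambda\,E|\mathcal L|}{p-\lambda}+\lambda .$$

By lemma 4, the expected number of arrows satisfying $A_{ij}$ is $(H(\lambda)+o(1))p$. A list of expected size $o(p^2)$ therefore misses at least $(H(\lambda)-o(1))p$ arrows on average.

### 5.2 A Search That Attains the Bound

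Fix $0<\epsilon<1$. We choose the constants in order.

First, by lemma 4, choose $q$ so that $P(|D|>q)\le\epsilon$ for all $p$.

Second, choose $M\ge1$ so that, for every graph with $a_i\le q$ and all real numbers $x_m$,

$$P\Big\{M\,\Big|\theta_{ij}\sum_{m\in\mathrm{An}(i)}g_{im}x_m\Big|<\max_{m\in \mathrm{An}(i)}|x_m|\Big\}\le\epsilon, \tag{7}$$

where the probability is over the coefficients. To see that $M$ exists, normalize so that $\max|x_m|=1$. Distinct paths give distinct monomials, so $\theta_{ij}\sum g_{im}x_m$ is a nonzero polynomial in the coefficients. It vanishes with probability zero because $F$ has no atoms. There are only finitely many ancestral graphs on at most $q$ vertices. If no $M$ worked, then for one of them we could take a convergent sequence of offending vectors $x$ as $M\to\infty$. By Fatou's lemma, the limiting polynomial would vanish with probability at least $\epsilon$, a contradiction.

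Finally, put

$$\eta=\frac{\epsilon^2}{32q^2(M+q)},\qquad c=\frac{\eta}{4q},\qquad r=\lceil cp\rceil,\qquad K_1=\frac{K_0(q,\eta)}c .$$

The search is run separately for each $j$. The empty set is *reached*. If $C$ is reached, $|C|<q$, $l\notin C\cup\{j\}$ and

$$T_l\big(\mathrm{span}(Z_j,Z_C)\big)>\eta,$$

then $C\cup\{l\}$ is reached. We list $(l,j)$ whenever $l$ belongs to a reached set. By lemma 3, each reached set has at most $K_1$ extensions. The list therefore has at most $(K_1+\dots+K_1^q)\,p$ members.

Take any exchangeable prior and a typical arrow $i\to j$. We bound the probability that it is missed in three steps.

**Step 1: the disturbance of $j$ need not dominate the arrow.** Let $W$ be uniform among all sets of size $r-1$, independently of everything else. Call $W$ *good* if

$$W\cap D=\emptyset\quad\text{and}\quad|u_W(\xi_j)|\le M\,|\theta_{ij}\,u_W(Z_i)|.$$

Condition on $(i,j)$ and on a graph with $|D|\le q$. The set $W$ meets $D$ with probability at most $qc\le\epsilon$.

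Fix a $W$ that does not meet $D$. The columns $Z_W$ involve none of the disturbances indexed by $\mathrm{An}(i)\cup\{j\}$, and none of the coefficients of arrows into those variables. Consequently the $a_i+1$ numbers

$$x_m=u_W(\xi_m),\qquad m\in\mathrm{An}(i)\cup\{j\},$$

are exchangeable, and they are independent of the coefficients appearing in (7). By exchangeability, $|x_j|$ exceeds all the others with probability at most $1/(1+a_i)$.

Combining this with (3) and (7), $W$ is good with probability at least $a_i/(1+a_i)-2\epsilon$. The fraction of good sets lies in $[0,1]$. Hence, given the graph, this fraction is at least $\epsilon$ with probability at least

$$\frac{a_i}{1+a_i}-3\epsilon .$$

**Step 2: no parent is accidentally associated with the rest of the equation.** For $l\in\mathrm{pa}(j)$, let $V_l$ be the span of $\xi_j$ and the columns of the other parents of $j$. Let $Z'$ be the data matrix obtained by deleting all arrows into $j$, and let $T'$ be the statistic computed with $Z'$ in place of $Z$. The two matrices agree except at descendants of $j$. In particular, they agree in all columns before $j$.

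Given $j$ and the number of its parents, $\mathrm{pa}(j)$ is a uniform subset of $\{1,\dots,j-1\}$ of that size, independent of $(\xi,Z')$. Suppose that the size is at most $q$ and that $j>q$, and list the parents in random order. Given $\xi$, $Z'$ and the other parents, the space $V_l$ is fixed, while $l$ is uniform on at least $j-q$ indices. Lemma 3, applied to $Z'$, shows that $T'_l(V_l)>\eta$ for some parent $l$ with probability at most $qK_1/(j-q)$. Since $j\to\infty$ in probability, the resulting error is $o(1)$, uniformly over priors.

If $|D|\le q$, then among the sets $W$ omitting $l$, a fraction at most $2qc$ contain a descendant of $j$. For all other $W$, the regression coefficients computed from $Z$ and $Z'$ coincide. As $|f|\le1$, the statistics $T_l(V_l)$ and $T'_l(V_l)$ differ by at most $4qc=\eta$. Thus, outside an event of probability $o(1)$, the inequality $|D|\le q$ implies

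$$T_l(V_l)\le2\eta\qquad\text{for every }l\in\mathrm{pa}(j). \tag{8}$$

**Step 3: the search reaches $i$.** Suppose that $|D|\le q$, that the fraction of good sets is at least $\epsilon$, and that (8) holds. Let $C\subset\mathrm{pa}(j)\setminus\{i\}$ be reached, and put

$$v=Z_j-\sum_{m\in C}\theta_{mj}Z_m=\xi_j+\sum_{l\in\mathrm{pa}(j)\setminus C}\theta_{lj}Z_l .$$

For each good $W$, choose $l\in\mathrm{pa}(j)\setminus C$ to maximize $|\theta_{lj}u_W(Z_l)|$. Since $i$ is among the competitors,

$$|u_W(v-\theta_{lj}Z_l)|\le(M+q-1)\,|\theta_{lj}\,u_W(Z_l)| .$$

Some fixed $l$ is chosen for a fraction at least $\epsilon/q$ of all sets $W$, and these sets omit $l$. Let $b=b_l(v-\theta_{lj}Z_l;W)$, with $W$ uniform among the sets omitting $l$. Then

$$P\{|b|\le(M+q-1)|\theta_{lj}|\}\ge\epsilon/q .$$

Also $\tau(b)\le2\eta$ by (8), because $v-\theta_{lj}Z_l\in V_l$. Lemma 2 gives

$$T_l(v)=\tau(b+\theta_{lj})\ge\frac{\epsilon^2}{8q^2(M+q)}-2\eta=2\eta .$$

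Since $v\in\mathrm{span}(Z_j,Z_C)$ and $|C|<q$, the set $C\cup\{l\}$ is reached. Starting from the empty set, we keep adding parents of $j$ in this way until we add $i$.

Together, the three steps show that a typical arrow is missed with probability at most

$$E\{1/(1+a_i)\}+4\epsilon+o(1).$$

By lemma 4, the expected number of missed arrows is at most $(H(\lambda)+2\lambda\epsilon+o(1))p$, uniformly over exchangeable priors.

### 5.3 The Bayes Factors

Let $\omega_p\to\infty$ with $\omega_p=o(p)$. Call an arrow of the true graph *unsupported* if $B_{ij}>1/\omega_p$. On this event $m^1_{ij}<\omega_pm^0_{ij}$. For the list $\mathcal L$ of section 5.2, the expected number of arrows that are both listed and unsupported is therefore at most

$$\frac\lambda p\sum_{i<j}\omega_p\,P\{(i,j)\in\mathcal L\mid i\to j\text{ absent}\}\le\frac{\lambda\,\omega_p\,E|\mathcal L|}{p-\lambda}=o(p).$$

In the other direction, $P\{B_{ij}\le1/\omega_p\mid i\to j\text{ absent}\}\le1/\omega_p$. So the pairs with $B_{ij}\le1/\omega_p$ form a list of expected size at most $p^2/\omega_p+\lambda p=o(p^2)$, to which section 5.1 applies. Since $\epsilon$ was arbitrary, we have established the main result.

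**THEOREM 3.** *Consider model (1) under the assumption of section 2. Let the arrows $i\to j$, $i<j$, be present independently with probability $\lambda/p$, where $\lambda>0$ is fixed, and let $n\ge p\to\infty$.*

*(a) For every $\epsilon>0$ there are a constant $K$ and a rule producing a list of at most $Kp$ pairs, both depending only on $\epsilon$, $\lambda$ and $F$, with the following property. For all large $p$ and every exchangeable confounding prior, the expected number of unlisted arrows is at most $(H(\lambda)+\epsilon)p$.*

*(b) There is a sequence of exchangeable normal priors under which every list of expected size $o(p^2)$ misses, in expectation, at least $(H(\lambda)-o(1))p$ arrows, however large $n$ is.*

*(c) Let $\omega_p\to\infty$ and $\omega_p=o(p)$. The supremum, over exchangeable confounding priors, of the expected number of true arrows with $B_{ij}>1/\omega_p$ is $(H(\lambda)+o(1))p$.*

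The worst-case fraction of arrows that escape is thus $2H(\lambda)/\lambda$. It tends to $1/2$ as $\lambda\to0$, in agreement with section 4. It is about $0.39$ at $\lambda=2$ and $0.17$ at $\lambda=10$, and it is always less than $2/\lambda$. For the remaining arrows, the Bayes factor against causation tends to zero.

**Remark.** The search uses neither the labels nor the time order. Part (a) therefore also holds for every fixed law of $\xi$ with a density, exchangeable or not, when the time order is a uniformly random permutation independent of $\xi$. In particular, it holds for normal disturbances with any fixed positive definite covariance matrix.

## 6. The Role of the Assumptions

Some separation between the confounding and the graph is necessary. If $\xi$ may depend arbitrarily on the graph, one can draw $Z$ independently of the graph and solve (1) for $\xi$. Every Bayes factor is then 1.

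Exchangeability cannot be dropped from theorem 3. Take $\prec$ in section 5.1 to be the time order itself. Then every event $A_{ij}$ occurs and every arrow is hidden.

Normality plays no part in the positive results, and the least favorable priors are normal. Allowing non-normal confounders therefore leaves the worst case unchanged.

The conclusions also have limits. The list in theorem 3 may contain false arrows, and we do not claim that the posterior probability of a listed arrow tends to one. We have not treated growing $\lambda$, and theorem 3 assumes $n\ge p$. The constants are large, and the search is offered as a proof rather than as a practical algorithm.

## 7. Implications for Prior Beliefs

Nothing here contradicts Robins and Wasserman's theorems. For two variables in a known order, theorem 1 supplies independent priors that make the data as uninformative as one likes. Nor do we obtain uniformly consistent tests, since our guarantees average over the positions of the arrows.

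What fails is the extension of their conclusion to large linear systems with independent, exchangeable confounding. There, even certainty that every pair is confounded does not keep the Bayes factors near one. Lemma 1 explains why. Confounding can produce only a bounded number of strong associations per variable that persist under extensive adjustment, and it has no means of placing them where the arrows are.

An investigator who wishes to remain undecided about all the arrows of a sparse random linear graph must believe something more. Either the confounding is coordinated with the causal mechanism, or it distinguishes among the variables, for instance by following their time order. Each of these is itself a substantive background belief.

## 8. Subspaces and Ancestors

**Proof of lemma 3.** Fix $t_0$ and $\gamma>0$, and let $|t|\le t_0$. We first show that the functions $W\mapsto\chi_t\{u_W(v)\}$, $v\in V$, have a $\gamma$-net of size at most $J=J(q,t_0,\gamma)$ in the $L^1$ norm for uniform $W$.

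Take any $m\ge1$ linear functionals $\ell_1,\dots,\ell_m$ on $V$. For $v\in V$, record which of them vanish at $v$. There are at most $(m+1)^q$ possibilities, since this set is determined by a basis of its span.

Among the remaining normalized functionals $\ell_k/\ell_k(v)$, choose a basis of their span with the largest absolute determinant. Record its indices $k_a$, of which there are at most $q$. Put $y_a=\ell_{k_a}(v)$, and for each remaining $k$ write $\ell_k=\sum_ax_{ka}\ell_{k_a}$. The numbers $x_{ka}$ depend only on the recorded indices. By Cramer's rule and maximality,

$$\ell_k(v)=\sum_ax_{ka}y_a,\qquad|x_{ka}y_a|\le|\ell_k(v)|. \tag{9}$$

Choose $\zeta>0$ with $q\zeta<1$ and $(1+qt_0)\zeta\le\gamma/2$. Partition the unit circle into arcs of length at most $\zeta$, and record the arc containing each $\chi_t(y_a)$. Partition the line into $(-\infty,-1)$, $(1,\infty)$ and $O(1/\zeta)$ subintervals of $[-1,1]$ of length at most $\zeta$. Whenever $x_{ka}\ne0$, record the cell containing

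$$\frac{x_{kb}\,y_b}{x_{ka}\,y_a}.$$

For fixed $a$ and $b$, these records form a step function of the single number $y_b/y_a$, with $O(m/\zeta)$ steps. All the records together thus divide $V$ into at most $Am^A$ classes, where $A$ depends only on $q$ and $\zeta$.

Within a class, and for each nonvanishing $\ell_k$, the same index $a$ gives a largest term in (9). Write $\ell_k(v)=x_{ka}y_a\rho$. By (9), $|\rho|\ge1$, and $\rho$ varies by at most $q\zeta$ over the class. So its sign is constant, and $\chi_t(\rho)$ varies by at most $t_0q\zeta$. By multiplicativity, each $\chi_t\{\ell_k(v)\}$ varies by at most $\gamma/2$ over the class.

We now use the sampling argument of Dudley (1978). Suppose that $J\ge2$ of our functions are pairwise more than $\gamma$ apart in $L^1$. Each pair differs by more than $\gamma/2$ on a fraction at least $\gamma/4$ of the sets $W$. Draw $m=\lceil(8/\gamma)\log J\rceil$ sets independently. By the union bound, with positive probability every pair differs by more than $\gamma/2$ at some sampled set.

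Taking the $\ell_k$ to be the sampled functionals $u_W$, the $J$ vectors lie in different classes. Hence

$$J\le A\lceil(8/\gamma)\log J\rceil^A,$$

which bounds $J$. A maximal separated family is the required net.

To finish, put

$$S_i(t)=\sup_{v\in V}\big|\mathrm{Av}_i\,\chi_t\{b_i(v;W)\}\big|.$$

At least half of the sets $W$ omit $i$. Replacing a function by the nearest member of the net therefore changes the average by at most $2\gamma$. Applying (6) to each member of the net gives

$$\sum_i\{S_i(t)-2\gamma\}_+^2\le2Jp/r\qquad(|t|\le t_0).$$

Take $\gamma=\eta/8$, and choose $t_0$ with $w(|t|>t_0)\le\eta/4$. By (5), $T_i(V)\le\int S_i\,dw$. If $T_i(V)>\eta$, then by Jensen's inequality

$$\int_{|t|\le t_0}\{S_i(t)-2\gamma\}_+^2\,w(dt)>\eta^2/4 .$$

There are thus at most $8Jp/(r\eta^2)$ such indices. ∎

**Proof of lemma 4.** Leave out the arrow $i\to j$. The expected number of directed paths starting at a given vertex, including the trivial path, is at most

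$$\sum_m\binom pm(\lambda/p)^m\le e^\lambda.$$

The same bound holds for paths ending at a given vertex.

A descendant of $\mathrm{An}(i)$ is either a descendant of $j$ or is reached from $\mathrm{An}(i)$ without using $i\to j$. In the second case, start the path at its last vertex in $\mathrm{An}(i)$. It then shares no arrow with a path from that vertex to $i$. The expected number of such pairs of paths is at most $e^{2\lambda}$. Including the parents of $j$, we get

$$E|D|\le e^{2\lambda}+e^\lambda+\lambda+1.$$

Next, reveal the ancestors of $i$ by examining $i-1,i-2,\dots,1$ in turn. When $a$ ancestors have been found, the next vertex joins them with probability $1-(1-\lambda/p)^a$. The successive waiting times, divided by $p$, converge to independent exponentials with rates $\lambda a$, $a=1,2,\dots$. Hence, if $i/p\to x$, then $a_i$ converges in law to the size of a unit-rate Yule process at time $s=\lambda x$. That size is geometric with parameter $e^{-s}$.

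With $\phi(s)=s/(e^s-1)$, we have

$$\sum_{a\ge1}\frac{e^{-s}(1-e^{-s})^{a-1}}{a+1}=\frac{e^{-s}(s-1+e^{-s})}{(1-e^{-s})^2}=-\phi'(s).$$

For a typical arrow, $i/p$ has limiting density $2(1-x)$ on $[0,1]$. Integration by parts gives

$$E\frac1{1+a_i}\ \longrightarrow\ -\int_0^12(1-x)\,\phi'(\lambda x)\,dx=\frac2\lambda\Big\{1-\frac1\lambda\int_0^\lambda\phi(s)\,ds\Big\}=\frac{2H(\lambda)}\lambda .\qquad∎$$
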